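# When is the dependency broken in distributed detection? A short proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hanna, Li, Fragouli and Diggavi showed that short messages exchanged by sensors make their observations conditionally independent exactly when a certain min-max objective equals zero. We give a short, self-contained proof of this equivalence. One direction is a substitution, and the other moves an observation to a reference point, one coordinate at a time. The proof covers any number of sensors, vector observations, every admissible objective, and any probability mass function or density, with zeros allowed. For densities, independence is read pointwise, as in the original argument. We also prove the version in which both the objective and independence ignore null sets.**

## I. Introduction

In distributed detection, several sensors compress what they observe so that a fusion center can decide which hypothesis is true. If the observations are independent given the hypothesis, the sensors lose nothing by quantizing likelihood ratios [1]. Without this assumption, optimal design is computationally hard [2].

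Hanna, Li, Fragouli and Diggavi [3] proposed to restore independence by letting each sensor first announce a few bits. Their main theorem [3, Theorem 1] identifies the announcements that succeed: they are those that attain the value zero in an explicit optimization problem. The hardness results and algorithms of [3], which we do not revisit, all concern that problem.

How much does a proof of this equivalence require? The argument in [3] works with the conditional law of one sensor's observation given the others, and with ratios of conditional densities. We show that these can be avoided. Both sides of the equivalence say that the joint density is a product on each set where the announcements are constant, and the factors can be written down directly.

**Contributions.**

- We prove the equivalence theorem of [3] in full by a few lines of multiplication, with no positivity or continuity assumption (Theorem 1).
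- We show that for densities the two sides of the theorem must treat null sets alike. Theorem 1 reads both pointwise. A separate short argument, not needed for Theorem 1, proves the almost-everywhere version (Theorem 2).

**Related Work.** The only earlier proof of the theorem that we know is outlined in [3], with details deferred to a longer version [4]. We have not seen [4], so our comparison is with the published outline. Conditional independence induced by a hidden variable, rather than by messages, is studied in [5].

The ingredients of our proof are classical. A finite tensor has rank at most one exactly when the $2\times2$ minors of its flattenings vanish; see [6, Proposition 2.4]. These minors are written as coordinate switches, and related to independence models, in [7, Section 2]. Moving to a reference point one coordinate at a time is familiar from the work of Brook [8] and Besag [9] on random fields. The fact that locally computed messages cut the input space into product sets is basic in communication complexity [10]. The test for independence by two independent copies, used in Section IV, is folklore. Our contribution is to observe that these devices give the theorem of [3] directly. No result from these works is assumed below.

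## II. System Model and Objective

**System model.** There are $N$ sensors, and sensor $i$ observes $\mathbf x_i\in\mathbb R^{n_i}$. It announces $g_i(\mathbf x_i)$, where $g_i$ is measurable. We write $\mathbf x=(\mathbf x_1,\dots,\mathbf x_N)$ and $g(\mathbf x)=(g_1(\mathbf x_1),\dots,g_N(\mathbf x_N))$. Given bit budgets $R_1,\dots,R_N$, we call $g$ *feasible* if $|\mathrm{ran}(g_i)|\le 2^{R_i}$ for all $i$.

As in [3], each value of the hypothesis $C$ is treated separately. We fix one value and condition all probabilities on it. Let $f$ be the resulting probability mass function (PMF) or probability density function (PDF) of $\mathbf x$, with values in $[0,\infty)$. For a PMF, integrals are to be read as sums.

A *cell* is a nonempty level set of $g$. Since $g_i$ depends only on $\mathbf x_i$, each cell is a product
$$A=A_1\times\dots\times A_N .$$
In particular, exchanging coordinates between two points of a cell gives two points of the same cell. Here and below, a "coordinate" is one sensor's whole observation.

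**Objective.** We want the observations to be *conditionally independent given $g(\mathbf x),C$*. This means that on each cell $A$,
$$f(\mathbf x)=c\prod_{i=1}^N u_i(\mathbf x_i)\qquad\text{for all }\mathbf x\in A, \tag{1}$$
for a constant $c\ge0$ and measurable functions $u_i:A_i\to[0,\infty)$, which may depend on $A$.

This is the usual product rule with the normalizing constants left out. Indeed, if $\Pr(A)>0$, the conditional density on $A$ is $f/\Pr(A)$, and if it is the product of its marginals then (1) holds. Conversely, integrating (1) gives $\Pr(A)=c\prod_i m_i$ with $m_i=\int_{A_i}u_i$. So each $m_i$ is positive and finite, and $f/\Pr(A)=\prod_i(u_i/m_i)$ is a product of probability densities.

A PMF vanishes on every cell of probability zero, so (1) is automatic there. For a PDF, the argument in [3] uses independence as an identity valid at all points, and (1) does the same on every cell. Section IV explains why such a convention is needed and treats the almost-everywhere alternative.

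## III. Optimization Problem and Equivalence

**Optimization problem formulation.** For $S\subseteq\{1,\dots,N\}$, let $(\mathbf x_S,\mathbf y_{-S})$ be the point that agrees with $\mathbf x$ on $S$ and with $\mathbf y$ elsewhere. For $S=\{i\}$ we write $(\mathbf x_i,\mathbf y_{-i})$.

**Definition 1** ([3])**.** *A function $d(\mathbf x,\mathbf y)$ is **dependency symmetrical (DS)** if it is nonnegative, is symmetric, and vanishes exactly at the pairs that satisfy*
$$f(\mathbf x)f(\mathbf y)=f(\mathbf x_S,\mathbf y_{-S})\,f(\mathbf y_S,\mathbf x_{-S})\qquad\text{for all }S\subseteq\{1,\dots,N\}. \tag{2}$$

For a DS function $d$, the problem posed in [3] is
$$\mathcal P_2:\quad\min_{g\text{ feasible}}P(g),\qquad P(g)=\sup_{\mathbf x,\mathbf y:\ g(\mathbf x)=g(\mathbf y)}d(\mathbf x,\mathbf y). \tag{3}$$
We denote its optimal value by $p_2^\star$.

**Equivalence.** We can now state and prove the main result.

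**Theorem 1** ([3, Theorem 1])**.** *Let $f$ be a PMF or PDF, and let $d$ be any DS function. Then $p_2^\star=0$ and $g$ is optimal for $\mathcal P_2$ if and only if $g$ is feasible and $\mathbf x_1,\dots,\mathbf x_N$ are conditionally independent given $g(\mathbf x),C$, in the sense of (1).*

*Proof.* Since $d\ge0$, the first condition says that $g$ is feasible and $P(g)=0$. By Definition 1, $P(g)=0$ says that (2) holds whenever $\mathbf x$ and $\mathbf y$ share a cell. So we fix a cell $A$ and show that (1) holds if and only if (2) holds for all $\mathbf x,\mathbf y\in A$.

If (1) holds, both sides of (2) equal $c^2\prod_i u_i(\mathbf x_i)u_i(\mathbf y_i)$.

Now let (2) hold on $A$. If $f$ vanishes on $A$, then (1) holds with $c=0$. Otherwise, choose $\mathbf a\in A$ with $f(\mathbf a)>0$ and put
$$u_i(\mathbf x_i)=\frac{f(\mathbf x_i,\mathbf a_{-i})}{f(\mathbf a)}.$$
For any $\mathbf z\in A$, identity (2) for the pair $\mathbf z,\mathbf a$ and the set $S=\{i\}$ reads
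$$f(\mathbf z)=u_i(\mathbf z_i)\,f(\mathbf a_i,\mathbf z_{-i}).$$
Thus resetting coordinate $i$ to $\mathbf a_i$ pulls out the factor $u_i$, and the new point is still in $A$. Starting from any $\mathbf x\in A$, reset the coordinates in turn:
$$f(\mathbf x)=u_1(\mathbf x_1)\,f(\mathbf a_1,\mathbf x_2,\dots,\mathbf x_N)=\dots=u_1(\mathbf x_1)\cdots u_N(\mathbf x_N)\,f(\mathbf a).$$
This is (1) with $c=f(\mathbf a)$. ∎

**Observation.** To pass from independence to (2), the proof in [3] first derives
$$\frac{f(\mathbf x_{-i}\mid\mathbf x_i)}{f(\mathbf x_{-i}\mid\mathbf y_i)}=\frac{f(g_{-i}(\mathbf x_{-i})\mid\mathbf x_i)}{f(g_{-i}(\mathbf x_{-i})\mid\mathbf y_i)}\qquad\text{when }g_i(\mathbf x_i)=g_i(\mathbf y_i),$$
where $g_{-i}$ collects the messages of the sensors other than $i$. It then compares two instances of this identity, converts back to joint densities, and extends from single exchanges to all sets $S$. Above, one substitution replaces these four steps.

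For the other direction, [3] reduces the claim to showing that $f(\mathbf x_i\mid g(\mathbf x),\mathbf x_{-i})$ does not vary with $\mathbf x_{-i}$ within a cell, and defers this to [4]. Above, the factors are simply the slices of $f$ through $\mathbf a$. The only division is by $f(\mathbf a)>0$, so zeros of $f$, at which the displayed ratios can be undefined, need no further treatment.

## IV. Continuous Distributions and Null Sets

For a PMF, (1) is exactly the measure-theoretic notion of conditional independence. For a PDF, that notion ignores null sets, whereas the supremum in (3) does not. The theorem can fail if the two conventions are mixed.

**Example.** Let $f$ be the uniform density on $[0,1]^2$, with its value at $(\frac12,\frac12)$ changed to $2$. Let $g_1=g_2$ be the indicator of $\{\frac14,\frac12\}$. Only one cell has positive probability, and $f$ is a product at every point of it. However, $\mathbf x=(\frac12,\frac12)$ and $\mathbf y=(\frac14,\frac14)$ share a cell, and for $S=\{1\}$ the two sides of (2) are $2$ and $1$. Hence $P(g)>0$ for every DS function $d$.

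The equivalence returns once the objective also ignores null sets.

**Theorem 2.** *Let $f$ be a PDF and $d$ a measurable DS function. Replace the supremum in (3) by the essential supremum with respect to Lebesgue measure. Then $p_2^\star=0$ and $g$ is optimal if and only if $g$ is feasible and $\mathbf x_1,\dots,\mathbf x_N$ are conditionally independent given $g(\mathbf x),C$, in the measure-theoretic sense.*

*Proof.* As before, the first condition says that $g$ is feasible and that (2) holds almost everywhere on $A\times A$ for each cell $A$. Exchanging the coordinates in $S$ is an involution of $A\times A$ that preserves Lebesgue measure. If $\Pr(A)=0$, both sides of (2) therefore vanish almost everywhere, and the cell affects neither condition.

If $\Pr(A)>0$, draw $\mathbf X$ and $\mathbf Y$ independently from the law of the observations given $A$. The pair has density $f(\mathbf x)f(\mathbf y)/\Pr(A)^2$ on $A\times A$. So (2) holds almost everywhere exactly when every exchange preserves the law of $(\mathbf X,\mathbf Y)$.

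If $\mathbf X_1,\dots,\mathbf X_N$ are independent, then all $2N$ coordinates of the pair are independent, and $\mathbf X_i$ has the law of $\mathbf Y_i$. Every exchange then preserves the law.

Conversely, if every exchange preserves the law, then $\mathbf X$ is distributed as $(\mathbf Y_i,\mathbf X_{-i})$. Hence $\mathbf X_i$ is independent of $\mathbf X_{-i}$ for each $i$. Splitting off one coordinate at a time gives mutual independence. ∎

**Observation.** The two conventions agree if $f$ is continuous and each level set of each $g_i$ lies in the closure of its interior. In that case, if (2) holds almost everywhere on $A\times A$, then by continuity it holds on the interior of $A\times A$, and so on all of $A\times A$. Theorem 1 then holds with the ordinary supremum and measure-theoretic independence. This includes nondegenerate jointly Gaussian scalar observations quantized into intervals of positive length.
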